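# Why Do Sigmoid Auto-Encoders Switch Their Units Off Rather Than On?

Claude

*Autonomous unpublished manuscript*

## Abstract

A contractive penalty drives sigmoid units into saturation, and the result is commonly observed to be sparse. Yet the objective cannot distinguish saturation at 0 from saturation at 1. We determine how stochastic gradient descent makes this choice for a tied, unit-length auto-encoder on white Gaussian data, with $n$ inputs, $m\sim\gamma n$ hidden units and a sufficiently large fixed penalty. The choice is governed by the learning rate $\eta$ on the scale $n^{-2}$. If $\eta n^2\to\tau$, the fraction of units that switch off converges to
$$\Phi\left(\frac{1+K_1\tau}{\sqrt{4\gamma+K_2\tau}}\right),$$
where $\Phi$ is the normal distribution function and $K_1,K_2>0$ are explicit. When gradient noise is negligible, the fraction is $\Phi(\frac12\sqrt{n/m})$, however strong the penalty. Above the critical scale, almost all units switch off.

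## 1 Introduction

Arpit et al. (2016) explain sparsity in regularized auto-encoders (AEs) through the sign of the regularizer's bias gradient. For the contractive AE (CAE; Rifai et al., 2011) and the marginalized de-noising AE (mDAE; Chen et al., 2014), their argument needs a convex activation. A footnote reports that the sigmoid, which it does not cover, becomes sparse all the same. Negative biases were also documented by Konda et al. (2015). We ask why a sigmoid unit chooses its lower plateau, and how many units do so.

Several ingredients of an answer are known. Flipping a sigmoid unit preserves the model but changes gradient training, which motivates centering (Cho et al., 2011; Melchior et al., 2016). Li et al. (2023) show that the expected gradient at initialization lowers positive activations, and Shvetsov et al. (2026) extend this to intermediate layers. Gradient noise acts as a regularizer near a manifold of minimizers (Blanc et al., 2020; Li et al., 2022). It has been linked to sparse activations (Andriushchenko et al., 2023; Peng et al., 2026), and it breaks a scale symmetry of linear AEs (Pashakhanloo and Zavatone-Veth, 2026). These results identify tendencies, but do not compute the sparsity that training produces.

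Existing analyses of nonlinear AE dynamics treat bounded width (Refinetti and Goldt, 2022) or mean-field scalings (Nguyen, 2021; Das et al., 2026). At proportional width, Shevchenko et al. (2023) analyze noiseless gradient methods for odd activations without biases, where our question does not arise.

We follow plain stochastic gradient descent (SGD) on weights and biases together, at proportional width, from random initialization to saturation. To our knowledge, this gives the first exact limit for the fraction of units that training switches off in such a network. Part I states the law. Part II draws its consequences for existing AEs. Proofs are in the appendix.

## 2 Sigmoid Auto-Encoders and Sparse Representation

Let $s(a)=1/(1+e^{-a})$, and let $W\in\mathbb R^{m\times n}$ have unit rows $w_j$, as Arpit et al. recommend. The code, residual and sample loss are
$$a=Wx+b,\quad h=s(a),\quad r=W^Th+b_d-x,\quad \ell=\tfrac12\|r\|^2+\tfrac\lambda2\sum_j s'(a_j)^2 .$$
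On unit rows, this is both the CAE and the mDAE objective. Sparsity is measured by the *average activation fraction* $\frac1m\sum_j\Pr_x(h_j>0.1)$.

### 2.1 Part I: What distinguishes *off* from *on*?

#### 2.1.1 Symmetry and our assumption

We begin with the familiar flip symmetry.

**Lemma 1.** *Replacing $(w_j,b_j,b_d)$ by $(-w_j,-b_j,b_d+w_j)$ changes $h_j$ to $1-h_j$ and leaves $\ell$ unchanged for every $x$.*

Every sparse network therefore has a dense twin with the same loss. Any preference for sparsity must come from training.

**Assumption 1.** We have $n\to\infty$ and $m/n\to\gamma\in(0,\infty)$. Initially the rows are independent and uniform on the sphere, and $b$ and $b_d$ are zero. Each step draws a fresh $x\sim N(0,I_n)$ and, with $P_j=I-w_jw_j^T$, sets
$$w_j\leftarrow\frac{w_j-\eta P_j\,\partial\ell/\partial w_j}{\|w_j-\eta P_j\,\partial\ell/\partial w_j\|},\qquad b\leftarrow b-\eta\frac{\partial\ell}{\partial b},\qquad b_d\leftarrow b_d-\eta r .$$
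Step $k$ occurs at time $t=k\eta$. The theorem also holds if $b_d$ is frozen at zero.

#### 2.1.2 How many units does training switch off?

For $Z\sim N(0,1)$, define
$$u(b)=\mathbb E s(b+Z),\quad d=u',\quad \kappa(b)=\tfrac12\mathbb E s'(b+Z)^2,\quad U(b)=\tfrac12\big(\operatorname{Var}s(b+Z)-d(b)^2\big).$$
Write $d_0=d(0)$, $U_0=U(0)$ and $\tilde s(z)=s(z)-\frac12-d_0z$.

Let $\Lambda_0$ have the Marchenko–Pastur law with mean 1 and variance $\gamma$. Evolve it by
$$\dot\Lambda_t=-4d_0^2\Lambda_t(\Lambda_t-\mathbb E\Lambda_t^2),\qquad m_k(t)=\mathbb E\Lambda_t^k. \tag{1}$$
This describes the spectrum of $WW^T$ early in training. The growth exponent of the biases, the residual variance and the bias noise variance are
$$L(t)=\int_0^t\big[-\lambda\kappa''(0)-U''(0)-(d_0m_2-1)d''(0)\big],\qquad \sigma_r^2=1+\gamma(d_0^2m_2-2d_0+2U_0),$$
$$\begin{aligned}\sigma_g^2={}&\mathbb E\Big[(s'(Z)-d_0)\big((d_0m_2-1)Z+\tilde s(Z)\big)+\lambda s'(Z)s''(Z)\Big]^2\\&+\operatorname{Var}(s'(Z))\,\big[d_0^2(m_3-m_2^2)+2U_0(m_2-1)\big].\end{aligned}$$
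Finally, put
$$K_1=\frac\gamma4\int_0^\infty e^{-L}\sigma_r^2\,dt,\qquad K_2=\frac{\gamma^2}{d_0^2}\int_0^\infty e^{-2L}\sigma_g^2\,dt .$$

**Theorem 1.** *There is an absolute constant $\epsilon>0$, and for each $\gamma$ there are constants $\lambda_0$ and $C$, with the following property. Let Assumption 1 hold and fix $\lambda\ge\lambda_0$. **If** $n^{-O(1)}\le\eta\le n^{-2+\epsilon}$ **and** $\eta n^2\to\tau\in[0,\infty]$, **then** at deterministic times $T_n\asymp\log n$,*
$$\frac{\#\{j:b_j\le-\log\lambda+C\}}m\to p(\tau),\qquad \frac{\#\{j:b_j\ge\log\lambda-C\}}m\to1-p(\tau)$$
*in probability, where*
$$p(\tau)=\Phi\left(\frac{1+K_1\tau}{\sqrt{4\gamma+K_2\tau}}\right),\qquad p(\infty)=1 .$$

**Interpretation:** The penalty makes $b_j=0$ unstable and amplifies whatever small displacement it receives. Three displacements compete.

- *Initialization.* The mean residual $\mu=\mathbb E_xr$ starts at $\frac12\sum_jw_j$ and relaxes in time of order $1/m$. As it does, it moves $b_j$ by about $-\frac{d_0}m(1+2\sqrt\gamma Z_j)$, with $Z_j$ standard normal.
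- *Drift caused by noise.* Sampling keeps $\mu$ fluctuating. On average this pushes every bias down, at a rate of order $\eta n$.
- *Diffusion.* Each bias receives centered noise of order $\sqrt\eta$.

All three have the same size when $\eta\asymp n^{-2}$. This is far below the scale $1/n$ at which noise typically changes high-dimensional SGD limits on bounded time intervals (Ben Arous et al., 2022).

Gaussian laws for the choice of a branch under weak bias and noise are classical (Kondepudi and Nelson, 1985). The work here is to derive the displacements, and to show that their signs survive while $m$ interacting units saturate at different times.

### 2.2 Part II: When do existing Auto-Encoders become sparse?

**Corollary 1.** *In Theorem 1, the average activation fraction differs from $1-p(\tau)$ by at most $\Phi(C'-\log\lambda)+o(1)$ in probability, where $C'$ depends only on $\gamma$.*

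**Corollary 2.** *For fixed $\gamma$, we have $K_1\asymp1/\lambda$ and $K_2\asymp\lambda$. As $n\to\infty$ and then $\lambda\to\infty$, the average activation fraction tends to*
$$\Phi\Big(-\frac1{2\sqrt\gamma}\Big)\ \text{ if }\tau=0,\qquad \frac12\ \text{ if }0<\tau<\infty,\qquad 0\ \text{ if }\tau=\infty .$$

**1) CAE and mDAE:** Strong regularization alone does not give sparsity. At $\tau=0$ and the MNIST ratio $\gamma=1000/784$, about one third of the units switch on, and widening the network moves this fraction toward one half. For large $\lambda$, a little noise makes the code denser: $p$ decreases until $\tau=1/K_1-8\gamma/K_2$, and only then rises to 1.

**2) Sparse AE:** The drift caused by noise, equation (9) below, is the bias gradient of
$$\tfrac14\,\eta n\sigma_r^2\sum_j(\mathbb E_xh_j)^2,$$
with $\sigma_r^2$ held fixed. This has the form $\sum_jf(\mathbb Eh_j)$ in Corollary 1 of Arpit et al., which does cover the sigmoid. SGD thus supplies a vanishingly weak sparse-AE penalty, and the contractive term amplifies its effect.

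**3) Centered units:** The activation $s-\frac12$ gives the same class of reconstruction maps and the same penalty. For it, both SGD and the initial law are symmetric under $(W,b)\mapsto(-W,-b)$. Each unit is then equally likely to choose either plateau, at every learning rate.

## 3 Conclusion and Discussion

We have shown that: a) the plateau chosen by sigmoid units follows an explicit law, although the objective is indifferent to it; b) initialization alone switches off a fraction $\Phi(\frac12\sqrt{n/m})$; c) gradient noise switches off almost all units once $\eta$ passes the scale $n^{-2}$, even on data with no sparse structure.

The theorem describes the network after the biases escape from zero, not its limit as $t\to\infty$. It assumes Gaussian data, $\eta\le n^{-2+\epsilon}$, and a constant $\lambda_0$ that we have not estimated. It therefore gives a mechanism for the observation of Arpit et al., but not a quantitative prediction for their image experiments, which use momentum and $\lambda\le1$.

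## References

- Andriushchenko, Varre, Pillaud-Vivien, Flammarion. SGD with large step sizes learns sparse features. ICML, 2023.
- Arpit, Zhou, Ngo, Govindaraju. Why regularized auto-encoders learn sparse representation? ICML, 2016.
- Ben Arous, Gheissari, Jagannath. High-dimensional limit theorems for SGD. NeurIPS, 2022.
- Blanc, Gupta, Valiant, Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.
- Chen, Weinberger, Sha, Bengio. Marginalized denoising auto-encoders for nonlinear representations. ICML, 2014.
- Cho, Raiko, Ilin. Enhanced gradient and adaptive learning rate for training restricted Boltzmann machines. ICML, 2011.
- Das, Bilas, Esser, Mukherjee. Beyond linear and overcomplete regimes. arXiv:2606.07120, 2026.
- Konda, Memisevic, Krueger. Zero-bias autoencoders and the benefits of co-adapting features. ICLR, 2015.
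- Kondepudi, Nelson. Weak neutral currents and the origin of biomolecular chirality. Nature, 1985.
- Li, Wang, Arora. What happens after SGD reaches zero loss? ICLR, 2022.
- Li, You, Bhojanapalli, et al. The lazy neuron phenomenon. ICLR, 2023.
- Melchior, Fischer, Wiskott. How to center deep Boltzmann machines. JMLR, 2016.
- Nguyen. Analysis of feature learning in weight-tied autoencoders via the mean field lens. arXiv:2102.08373, 2021.
- Pashakhanloo, Zavatone-Veth. Broken scale symmetries in undercomplete linear autoencoders. arXiv:2610.03640, 2026.
- Peng, Zhang, Qi, Gao, Shi. Towards the connection between activation sparsity and flat minima. arXiv:2605.25612, 2026.
- Refinetti, Goldt. The dynamics of representation learning in shallow, non-linear autoencoders. ICML, 2022.
- Rifai, Vincent, Muller, Glorot, Bengio. Contractive auto-encoders. ICML, 2011.
- Shevchenko, Kögler, Hassani, Mondelli. Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. ICML, 2023.
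- Shvetsov et al. Bug or feature²: weight drift and activation sparsity. arXiv:2605.17659, 2026.
- Tropp. Freedman's inequality for matrix martingales. Electron. Commun. Probab., 2011.

# Appendix

## A1 Supplementary Material

### A1.1 Notation and standard tools

The norm $\|\cdot\|$ is the Euclidean or operator norm. Constants $C$ depend only on $\gamma$, while $C_\lambda$ may also depend on $\lambda$. We fix a large absolute constant $K$, then a small absolute $\epsilon$, and then $\lambda_0$. Put
$$\nu=-\lambda\kappa''(0),\quad T=(1+2\epsilon)\frac{\log n}{\nu},\quad B(t)=n^{K\epsilon-1}e^{\nu t},\quad \omega(t)=\min(1,n^{K\epsilon}B(t)).$$
Since $\nu$ is a positive multiple of $\lambda$, we may assume $e^{CT}\le n^\epsilon$ for each of the finitely many constants $C$ below.

Define $t_0$ and $t_1$ by $B(t_0)=n^{-1/2}$ and $B(t_1)=n^{-K\epsilon}$. Let $t_*=n^{2\epsilon-1}$, and let $\chi(t)$ equal $\sqrt n$ before $t_*$ and 1 afterwards. Along SGD, $\Delta$ is a one-step increment, a superscript $+$ denotes the next value, and integrals are sums with weight $\eta$. In one-step formulas, $\mathbb E$ averages over the fresh sample.

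When a bound $\|W\|\le R$ is in force, $X\prec Y$ means $|X|\le(n^\epsilon R)^{O(1)}Y$ with an absolute exponent. For functions of the fresh sample, this is meant in every conditional $L^p$, up to constants depending on $p$ and $\lambda$. For trajectories, it is meant at all steps with *overwhelming probability*, that is, outside an event of probability smaller than every power of $1/n$. We stop the process if such a bound fails. Note that $\int_0^T\chi^2\prec1$.

We use Gaussian concentration, the Gaussian Poincaré inequality $\|f-\mathbb Ef\|_p\le C_p\|\nabla f\|_p$, Burkholder's inequality in Euclidean space and the martingale central limit theorem.

We also use the matrix Freedman inequality (Tropp, 2011). Consider an $m\times n$ martingale started at zero, with increments of norm at most $q$. The probability that its norm reaches $y$ while both predictable quadratic variations have norm at most $v$ is at most $(m+n)\exp(-y^2/(2v+2qy/3))$. Our increments have all moments, so they can be truncated with negligible error.

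### A1.2 The objective

Write
$$u_j=u(b_j),\quad d_j=d(b_j),\quad D=\operatorname{diag}(d_j),\quad G=WW^T=(\rho_{ij}),\quad A=W^TDW,$$
$$\theta_j=w_j^TAw_j,\quad \Theta=\operatorname{diag}(\theta_j),\quad \mu=W^Tu+b_d,\quad M=1+\|u\|^2,\quad \beta=\min(1,\|b\|_\infty).$$
If $b_d$ is frozen, take $M=\|u\|^2$. Let $\tilde h=h-u$ and $\tilde r=r-\mu$.

Let $\alpha_k(b)$ be the normalized Hermite coefficients of $s(b+\cdot)$. Hermite orthogonality gives $\mathbb E\ell=\frac12\|\mu\|^2+J$, where $J=J_0+J_1$ and
$$J_0=\tfrac12\|A-I\|_F^2+\sum_j(U+\lambda\kappa)(b_j),\qquad J_1=\tfrac12\sum_{i\ne j}\sum_{k\ge2}\alpha_k(b_i)\alpha_k(b_j)\rho_{ij}^{k+1}.$$

The functions $d,\kappa,U$ are even. For $b>0$,
$$d\asymp e^{-b},\quad -d'\asymp d\min(1,b),\quad -\kappa'\asymp d^2\min(1,b),\quad |U'|\le Cd^2\min(1,b). \tag{2}$$
The upper bounds follow from $s'(b+z)\le e^{|z|}s'(b)$ and $|s^{(k)}|\le C_ks'$, with $C_2=1$. For the lower bounds on compact sets, the Gaussian convolution of an even, strictly unimodal function has negative derivative on $(0,\infty)$ and negative second derivative at 0. Dominated convergence handles $b\to\infty$.

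Since $s'^2=\frac1{16}\operatorname{sech}^4(\cdot/2)$ is positive definite, so is $\kappa$. Hence $\lambda|\kappa''|\le\nu$.

From now on, $\nabla_{w_j}$ is the gradient on the sphere. We have $\nabla_{w_j}J_1=P_j\sum_{i\ne j}H_{ij}w_i$, where $H_{ij}=\sum_{k\ge2}(k+1)\alpha_k(b_i)\alpha_k(b_j)\rho_{ij}^k$. Also $\sum k\alpha_k^2=\sum\alpha_k'^2=2\kappa\le Cd^2$, and $\alpha_k(-b)=(-1)^{k+1}\alpha_k(b)$ for $k\ge1$. Cauchy–Schwarz therefore gives
$$|H_{ij}|\le Cd_id_j\rho_{ij}^2(\beta+|\rho_{ij}|),\qquad |\partial_{b_j}J_1|\le C\beta d_j\sum_{i\ne j}d_i|\rho_{ij}|^3. \tag{3}$$

The *reduced flow* is the gradient flow of $J_0$:
$$\dot w_j=-2d_j(A-\theta_j)w_j,\qquad \dot b_j=-(\theta_j-1)d'(b_j)-U'(b_j)-\lambda\kappa'(b_j).$$
It preserves the sign of every bias. Lemmas 2 and 3 control this flow. Lemmas 4–6 find the signs that SGD produces by time $t_0$. Lemma 7 lets us compare SGD with the reduced flow afterwards.

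### A1.3 Supplementary Proofs

**Proof of Lemma 1.** We have $s(-a)=1-s(a)$ and $-w_j(1-h_j)+w_j=w_jh_j$, and $s'$ is even. ∎

**Lemma 2.** *If $\|A(0)\|\le C$, the reduced flow satisfies, at all times,*
$$\|A\|\le C,\qquad \tfrac{d}{dt}\|W\|^2\le C,\qquad (\lambda d_j/C-C)\,d_j\min(1,|b_j|)\le\tfrac d{dt}|b_j|\le(\nu+C)|b_j| .$$
*In particular, $\|W\|\le C$ whenever $\|b\|_\infty\le1$.*

*Proof.* By (2), $\dot d_j\le d'(b_j)^2(C_1-\theta_j)$ for an absolute constant $C_1$. For a top unit eigenvector $v$ of $A$,
$$v^T\dot Av=\sum_j(w_j\cdot v)^2\big[\dot d_j-4d_j^2(\|A\|-\theta_j)\big].$$
If $\theta_j\ge C_1$, the bracket is nonpositive. Otherwise $\dot d_j\le C_1d_j^2$, and the bracket is nonpositive once $\|A\|\ge2C_1$. Thus $\|A\|\le\max(\|A(0)\|,2C_1)$.

For a top unit eigenvector $y$ of $G$, put $q=\|G\|\,y^TDy$. Using $G\succeq\|G\|yy^T$,
$$y^T\dot Gy=4\|G\|\,(y^TD\Theta y-y^TDGDy)\le4q\|A\|-4q^2\le\|A\|^2 .$$
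The bias bounds follow from (2) and $0\le\theta_j\le C$. Finally, $\|W\|^2\le\|A\|/\min_jd_j$. ∎

Realize $W(0)$ by normalizing the rows of a matrix $\Omega$ with independent $N(0,1/n)$ entries. Let $\Pi=I-\mathbf 1\mathbf 1^T/m$. Let $W^\circ(t)$ be the reduced flow started from the row normalization of $\Pi\Omega$, with zero biases. For $\|y\|_\infty\le n^{-1/2}$, let $(W^y,b^y)$ be the reduced flow restarted from $(W^\circ(t_0),y)$ at time $t_0$.

**Lemma 3.** *There are deterministic functions $m_2^n,m_3^n$, converging locally uniformly to $m_2,m_3$, such that with overwhelming probability, for all $t\le T$ and $k=2,3$,*
$$\max_{i\ne j}|G^\circ_{ij}|+\max_j\big|((G^\circ)^k)_{jj}-m_k^n\big|\le n^{O(\epsilon)-1/2},\qquad \sup_y\sum_{i\ne j}(G^y_{ij})^4\le n^{O(\epsilon)} .$$
*The first exponent does not depend on $K$.*

*Proof.* Consider starting matrices, before row normalization, of norm at most $2+\sqrt\gamma$ and with row norms in $[\frac12,2]$. Both $\Omega$ and $\Pi\Omega$ qualify with overwhelming probability.

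By Lemma 2, $\tilde W=D^{1/2}W$ has bounded norm and $\min(1,\|b^y\|_\infty)\le\omega$. Moreover,
$$DWA=D^{1/2}\tilde W\tilde W^T\tilde W,\qquad d_j\theta_j=((\tilde W\tilde W^T)^2)_{jj}.$$
The functions $\sqrt d$ and $d'/d$ are Lipschitz, and $|d'/d|\le C\omega$ along the flow. Let $\mathsf w$ be the Frobenius distance between the weights of two such flows, and $\mathsf b$ the distance between their biases. It follows that
$$\dot{\mathsf w}\le C(\mathsf w+\mathsf b),\qquad \dot{\mathsf b}\le(\nu+C)\mathsf b+C\omega\mathsf w .$$
So $\mathsf w+\mathsf b/\omega$ grows at rate at most $C+\nu1_{t\ge t_1}$, whose integral is $O(\epsilon)\log n$. Thus $G^y(t)$ is $n^{O(\epsilon)}$-Lipschitz in the starting matrix and $n$-Lipschitz in $(y,t)$, in Frobenius norm. For $y=0$, only the rate $C$ occurs.

By Gaussian concentration, each entry of $(G^\circ)^k$, $k\le3$, is within $n^{O(\epsilon)-1/2}$ of its median. By exchangeability, there is one diagonal median $m_k^n$ and one off-diagonal median. For $k=1$ the latter is at most $n^{O(\epsilon)-1/2}$ in size, because $\|G^\circ\|\le C$. This proves the first bound. It also gives, in operator norm,
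$$\dot G^\circ=-4d_0^2\big((G^\circ)^2-m^{-1}\operatorname{tr}((G^\circ)^2)\,G^\circ\big)+o(1).$$
The eigenvalues therefore obey the empirical version of (1) up to $o(1)$. The Marchenko–Pastur theorem and Gronwall's inequality give $m_k^n\to m_k$.

For the second bound, first start from $\Omega$ and fix $(y,t)$. The map $\Omega\mapsto G^y(t)$ is equivariant under sign changes of rows. Extend it to all matrices by Kirszbraun's theorem, and average over sign changes to retain equivariance. Off-diagonal entries now have mean zero and subgaussian scale $n^{O(\epsilon)-1/2}$, so their $\ell^4$ norm has mean at most $n^{O(\epsilon)}$. This norm exceeds its mean by $n^{O(\epsilon)}\log n$ with probability at most $e^{-n\log^2n}$.

A union bound over a grid of $e^{O(n\log n)}$ values of $(y,t)$ makes the bound uniform. It transfers to $\Pi\Omega$ because $\|\Pi\Omega-\Omega\|_F\le C$. ∎

We next remove the fast variable $\mu$, by the corrector method of averaging theory. Define
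$$V=W-\frac{u\mu^T}M,\qquad \Psi=V\mu+\frac{\|\mu\|^2}{2M}u,\qquad \hat b=b-\frac{D\Psi}M,\qquad Y=-\frac{\Delta V}\eta,$$
$$F=(\nabla_WJ)^Tu+W^TD\nabla_bJ,\qquad \psi=\chi+\sqrt n\,\beta .$$
The sample bias gradient is $g_j=s'(a_j)\,w_j\cdot r+\lambda s'(a_j)s''(a_j)$. The vector $\xi=g-DWr-\nabla_bJ$ has mean zero.

**Lemma 4.** *Let $R\le n^{\sqrt\epsilon}$. Stop SGD at time $T$, or when $\|W\|>R$ or $M<n^{1-\epsilon}$. Up to that time, with overwhelming probability, $\|\mu\|\le\sqrt m$ and*
$$\|\mu\|\prec\chi,\qquad \|W\mu\|_\infty\prec\chi/\sqrt n,\qquad \|b_d\|\prec1,\qquad \|F\|\prec\sqrt n, \tag{4}$$
$$\|\hat b-b\|\prec\chi/n,\qquad \|\hat b-b\|_\infty\prec1/n, \tag{5}$$
$$\big\|\mathbb EY-\nabla_WJ+\operatorname{diag}(u\circ W\mu)W+uF^T/M\big\|_F\prec\chi/\sqrt n, \tag{6}$$
$$\|Y\|_F\prec n,\qquad \|\mathbb EYY^T\|+\|\mathbb EY^TY\|\prec n\psi^2, \tag{7}$$
$$\|\xi\|_\infty+\|\operatorname{Cov}\xi\|\prec1, \tag{8}$$
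$$\Delta\hat b=-\eta\Big[\nabla_bJ+\frac\eta2\,\mathbb E\|\tilde r\|^2\,Du+\xi+\zeta\Big],\qquad \|\zeta\|\prec\psi,\quad \|\mathbb E\zeta\|\prec\frac{\psi+\|F\|}n . \tag{9}$$
*Here $\circ$ is the entrywise product.*

*Proof. One step.* Also stop if $\|\mu\|>\sqrt m$. The vectors $x,\tilde h,\tilde r$ are centered $O_\prec(1)$-Lipschitz functions of $x$. Their unit linear functionals are therefore $\prec1$, and their norms are $\prec\sqrt n$.

Put $\vartheta_j=w_j\cdot(h_jr+g_jx)$. Then $|g_j|,|\vartheta_j|\prec1+|w_j\cdot\mu|$. By (2), (3) and the Poincaré inequality, for any fixed vector $y$,
$$\|\mathbb Eg\|\prec\|\mu\|+\sqrt n\beta,\qquad y\cdot(g-\mathbb Eg)\prec\|y\|+\|y\circ W\mu\| .$$
Equation (3) also gives $\|\nabla_WJ\|\prec1$ and $\|F\|\prec\sqrt n$.

The weight update is
$$\Delta W=-\eta\big(hr^T+gx^T-\operatorname{diag}(\vartheta)W\big)+N,$$
where normalization contributes rows with $\|N_j\|\le\eta^2\|h_jr+g_jx\|^2$. Since $\eta\prec n^{-2}$, we have $\sum_j\|N_j\|\prec\eta$. Hence
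$$\Delta\mu=-\eta(Mr+f),\qquad f=(u\cdot\tilde h)r+(u\cdot g)x-W^T(u\circ\vartheta)+W^TDg+O_\prec(1). \tag{10}$$
The estimates above yield $\|f\|\prec n(1+\|\mu\|+\sqrt n\beta)$ and $|w_j\cdot f|\prec n$. The mean gradients of $\ell$ are $u_jP_j\mu+\nabla_{w_j}J$ and $DW\mu+\nabla_bJ$. Therefore $\mathbb Ef=F+O_\prec(1+\|\mu\|)$.

*Contraction.* Suppose $X^+=(1-\eta M)X+\eta y$, where $\|\mathbb Ey\|\prec q_1$ and $\|y\|\prec q_2$. Then
$$\|X(t)\|\le e^{-n^{1-\epsilon}t}\|X(0)\|+O_\prec\big(q_1/n+q_2\sqrt{\eta/n}\big).$$
To see this, split $X$ by linearity. The initial value and the mean forcing give the first two terms. For each integer $l\ge1$, the part $X'$ driven by $y-\mathbb Ey$ satisfies
$$\mathbb E\|X'^+\|^{2l}\le(1-\eta n^{1-\epsilon})\|X'\|^{2l}+C_l\big(\eta^2q^2\|X'\|^{2l-2}+(\eta q)^{2l}\big)$$
with $q\prec q_2$. Its $2l$-th moment is thus at most $C_l(\eta q^2/n^{1-\epsilon})^l$, and Markov's inequality finishes the claim.

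Apply this to $\mu$ with $(q_1,q_2)=(\sqrt n,n^{3/2})$. Since $\|\mu(0)\|=(\frac12+o(1))\sqrt m$, the extra stopping rule is not triggered, and $\|\mu\|\prec1$ after time $t_*/2$.

Next, $\Delta w_j\cdot\mu^+\prec\eta(1+\|\mu\|)^2$. So the claim applies to $w_j\cdot\mu$ with $(q_1,q_2)=(n,n)$, and again from time $t_*/2$ with $(\sqrt n,n)$. Finally, $b_d=-\int\mu-\int\tilde r\prec1$. This proves (4), and (5) and (8) follow.

*Slow variables.* Now $\|g\|_\infty\prec1$, so $\|N\|_F\prec\eta/\sqrt n$ and $\|\Delta(u/M)\|\prec\eta/\sqrt n$. Thus, in Frobenius norm,
$$Y=\tilde hr^T+gx^T-\operatorname{diag}(\vartheta)W-uf^T/M+O_\prec(\chi/\sqrt n). \tag{11}$$
Taking means gives (6). Testing each summand against a unit vector on either side gives (7).

Direct expansion gives
$$\Delta\Psi=W\Delta\mu+\frac{\|\Delta\mu\|^2}{2M}u-\eta Y\mu^++O_\prec(\eta\chi).$$
Since $\|\Delta(D/M)\|\prec\eta/n$, substituting (10) yields
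$$-\frac{\Delta\hat b}\eta=g-DWr+\frac\eta2\Big\|r+\frac fM\Big\|^2Du-\frac{DWf}M-\frac{DY\mu}M+\eta DY\Big(r+\frac fM\Big)+O_\prec\Big(\frac\chi n\Big).$$
Now (9) follows from the bounds on $f$ and $\mathbb Ef$, from $\|\mathbb EY\|\prec1$, and from
$$\|r+f/M\|^2-\mathbb E\|\tilde r\|^2\prec\sqrt n\,\psi,\qquad \|\mathbb EYr\|\le\|\mathbb EYY^T\|^{1/2}(\mathbb E\|r\|^2)^{1/2}\prec n\psi .\qquad∎$$

Define $L_n$ and $\sigma_{r,n}^2$ like $L$ and $\sigma_r^2$, using $m_2^n$ and $m/n$. Then $|L_n'-\nu|\le C$. Put $\delta=(1+\eta n^2)/n$, and define the *seed*
$$S(t)=\hat b(0)-\int_0^te^{-L_n}\Big(\tfrac14d_0\,\eta n\,\sigma_{r,n}^2\mathbf 1+\xi\Big).$$

**Lemma 5.** *With overwhelming probability, for $t\le t_1$,*
$$\|W\|\le C,\quad \|b\|_\infty\le B,\quad \|V-W^\circ\|\prec n^{-1/2}+B,\quad \|F\|\prec\chi+\sqrt nB,\quad \|S\|_\infty\le\delta\log^2n .$$
*Moreover, $\|e^{-L_n(t_0)}b(t_0)-S(t_0)\|\prec1/n$.*

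*Proof.* Stop if $\|b\|_\infty>B$ or $\|V-W^\circ\|>1$. Until then $M\asymp n$, and $\|\mu\|\le\sqrt m$ gives $\|W\|\le C$. So Lemma 4 applies with constant $R$. No exponent hidden in $\prec$ in this proof depends on $K$.

*Weights.* Each of the following is at most $C\|V-W^\circ\|+O_\prec(\chi/\sqrt n+B)$:
$$\max_{i\ne j}|\rho_{ij}|,\quad \max_j|\theta_j-d_0m_2^n|,\quad \|\nabla_WJ-\nabla_WJ_0(W^\circ,0)\|,\quad \|F\|/\sqrt n . \tag{12}$$
The first two bounds follow from Lemma 3. The third follows from the polynomial form of $\nabla_WJ_0$, and from bounding $\|H\|$ by its row sums using (3). For the fourth, use
$$(\nabla_WJ_0)^Tu=2d_0(A-d_0m_2^n)W^Tu+O\Big(\sqrt n\big(\beta+\max_j|\theta_j-d_0m_2^n|\big)\Big),$$
together with $\|W^Tu\|=\|\mu-b_d\|\prec\chi$ and $\|\nabla_bJ\|\prec\sqrt nB$.

The row norms of $\Omega$ and $\Pi\Omega$ are $1+O_\prec(n^{-1/2})$, so $\|V(0)-W^\circ(0)\|\prec n^{-1/2}$. By (7) and the matrix Freedman inequality, $\|\int_0^t(Y-\mathbb EY)\|\prec n^{-1/2}+B(t)$. Now (6), (12) and Gronwall's inequality prove the bounds on $V$ and $F$.

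*Biases.* Substituting these bounds into the formulas for $J_0$ and $J_1$ gives
$$\partial_{b_j}J=-L_n'b_j+O_\prec\big(B(\chi/\sqrt n+B)\big),\qquad \mathbb E\|\tilde r\|^2=n\sigma_{r,n}^2+O_\prec(\sqrt n\chi+nB).$$
Apply variation of constants to (9), using (5) and Burkholder's inequality for $\zeta-\mathbb E\zeta$. We obtain
$$e^{-L_n(t)}\hat b(t)=S(t)+E_1+E_2,\qquad \|E_1\|\prec\frac1n,\qquad \|E_2\|_\infty\prec n^{K\epsilon-1}(n^{-1/2}+B(t)).$$
Here $E_2$ comes from linearizing $\partial_{b_j}J$, and $E_1$ collects the other errors.

With overwhelming probability, $\|\hat b(0)\|_\infty\le C(\log n)/n$. Also $\mathbb E\xi_j^2\le C_\lambda(1+(w_j\cdot\mu)^2)$ and $\sqrt\eta\le\delta$. The scalar Freedman inequality gives the bound on $S$.

Consequently $\|b\|_\infty/B\prec n^{-K\epsilon}$ up to time $t_1$. For a large absolute $K$, neither stopping rule is triggered. At time $t_0$ we have $\|E_2\|\prec n^{K\epsilon-1}$. Since $K$ is now fixed, this gives the last assertion, with $K$ absorbed into the exponent. ∎

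**Lemma 6.** *The fraction of negative coordinates of $S(t_0)$ tends in probability to $p(\tau)$. The fraction with $|S_j(t_0)|\le2\delta/\log n$ tends to zero.*

*Proof.* Initially $\mu=\frac12\sum_iw_i$, $M\sim m/4$ and $\|\mu\|^2/M\to1$. Hence
$$-\frac m{d_0}\hat b_j(0)=1+2\sum_{i\ne j}\rho_{ij}(0)+o_P(1).$$
Conditioning on $\sum_{i\ge3}w_i$ shows that the sums for $j=1,2$ converge to independent $N(0,\gamma)$ variables.

The noise $\xi_j$ is the centered version of $(s'(a_j)-d_j)\,w_j\cdot r+\lambda s'(a_j)s''(a_j)$. Put $z_i=w_i\cdot x$. For $t_*\le t\le t_0$, Lemmas 3–5 give, in $L^2$,
$$w_j\cdot r=(d_0m_2^n-1)z_j+\tilde s(z_j)+I_j+o(1),\qquad I_j=d_0w_j^TW^TWP_jx+\sum_{i\ne j}\rho_{ij}\tilde s(z_i).$$

The derivative of $I_j$ along $w_j$ is $\sum_{i\ne j}\rho_{ij}^2\tilde s'(z_i)$. It has mean zero and variance at most $C\sum_{i\ne j}\rho_{ij}^4=o(1)$. By the one-dimensional Poincaré inequality, $I_j$ is within $o(1)$ in $L^2$ of a centered variable independent of $z_j$.

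The variables $\tilde s(z_i)$ are orthogonal to linear functions. Their covariance is $2U_0I+o(1)$ in operator norm, since its off-diagonal entries are $O(|\rho_{ik}|^3)$. Therefore
$$\operatorname{Var}I_j=d_0^2\big(m_3^n-(m_2^n)^2\big)+2U_0(m_2^n-1)+o(1),$$
and $\mathbb E\xi_j^2\to\sigma_g^2(t)$. By (8) and exchangeability, $\operatorname{Cov}(\xi_1,\xi_2)\to0$ in mean square.

The martingale central limit theorem, applied conditionally on the initialization, now gives for finite $\tau$
$$-\frac m{d_0}\big(S_1(t_0),S_2(t_0)\big)\Rightarrow N(1+K_1\tau,\;4\gamma+K_2\tau)^{\otimes2}.$$
Its Lyapunov condition follows from (8). For $\tau=\infty$, $S_j(t_0)/\delta$ converges in probability to $-d_0K_1/\gamma$. This is negative because $\sigma_r^2\ge2\gamma U_0$, the difference being the limit of $\|A-I\|_F^2/n$. Exchangeability and a second-moment calculation give both conclusions. ∎

After time $t_1$ we no longer have a constant bound on $\|W\|$. The next estimate needs an operator-norm bound on only one of the two networks being compared. Bars mark quantities of the second network.

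**Lemma 7.** *There is an absolute $\epsilon_0>0$ with the following property. Let $W,\bar W$ have unit rows, and suppose $\beta\le\omega\le1$. Put $X=W-\bar W$, $e_j=(b_j-\bar b_j)/\omega$ and $\Gamma=\|\bar W\|^2$. Let $\pi_j\in[0,1]$ vanish unless $\|X_j\|,|e_j|\le\epsilon_0$. Define*
$$q_j=X_j^TAX_j,\quad Q=\sum_j\pi_jd_jq_j,\quad \mathcal H=\|X\|_F^2+\|D-\bar D\|_F^2+\sum_j\pi_je_j^2+\sum_{i\ne j}\bar\rho_{ij}^4 .$$
*Then*
$$\sum_j\pi_j\Big[X_j\cdot(\nabla_{w_j}J-\nabla_{w_j}\bar J_0)+\frac{e_j}\omega(\partial_{b_j}J-\partial_{b_j}\bar J_0)\Big]\ge Q-\nu\sum_j\pi_je_j^2-C\Gamma^3\mathcal H .$$

*Proof.* Put $k_j=\|X\bar w_j\|^2$ and $l_j=\sum_{i\ne j}d_i\rho_{ij}^4$. Write
$$A-\bar A=W^TDX+A',\qquad A'=X^TD\bar W+\bar W^T(D-\bar D)\bar W .$$
Then $\sum k_j\le\Gamma\mathcal H$ and $\sum\|A'\bar w_j\|^2\le C\Gamma^3\mathcal H$. Note that $\rho_{ij}=w_i\cdot X_j+X_i\cdot\bar w_j+\bar\rho_{ij}$. For $\pi_j>0$ we therefore have
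$$\bar w_j^TA\bar w_j\le2(\Gamma+k_j),\quad \theta_j\le2q_j+4(\Gamma+k_j),\quad l_j\le C\Big(\epsilon_0^2q_j+k_j+\sum_{i\ne j}\bar\rho_{ij}^4\Big). \tag{13}$$

There are four contributions to estimate.

(i) Since $X_j\cdot w_j=-X_j\cdot\bar w_j=\frac12\|X_j\|^2$,
$$\begin{aligned}X_j\cdot(\nabla_{w_j}J_0-\nabla_{w_j}\bar J_0)={}&2d_jq_j+2d_jX_j^T(A-\bar A)\bar w_j\\&+2(d_j-\bar d_j)X_j^T\bar A\bar w_j-(d_j\theta_j+\bar d_j\bar\theta_j)\|X_j\|^2 .\end{aligned}$$
Here $|X_j^T(A-\bar A)\bar w_j|\le\sqrt{q_jk_j}+\|X_j\|\,\|A'\bar w_j\|$.

(ii) By (3), $|X_j\cdot\nabla_{w_j}J_1|\le Cd_j\big(\sqrt{q_jl_j}+\theta_j\|X_j\|^2\big)$.

(iii) We have $|\partial_{b_j}J_0-\partial_{b_j}\bar J_0|/\omega\le(\nu+C\Gamma)|e_j|+Cd_j|\theta_j-\bar\theta_j|$, where
$$|\theta_j-\bar\theta_j|\le q_j+C\sqrt{\Gamma+k_j}\,\big(\sqrt{q_j}+\sqrt{k_j}\big)+\|A'\bar w_j\| .$$

(iv) By (3), $|e_j\,\partial_{b_j}J_1|/\omega\le Cd_j|e_j|\sqrt{\theta_jl_j}\le Cd_j(e_j^2\theta_j+l_j)$.

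Sum with weights $\pi_j$, and apply (13) and Young's inequality. The first term of (i) gives $2Q$. Apart from $\nu\sum\pi_je_j^2$, all other terms total at most $C\epsilon_0Q+C\epsilon_0^{-1}\Gamma^3\mathcal H$, with $C$ absolute. Take $\epsilon_0\le1/C$. ∎

**Proof of Theorem 1.**

*Step 1: the comparison flow saturates with the predicted signs.* Obtain $y$ from $b(t_0)$ by setting to zero every coordinate larger in absolute value than $2\delta e^{L_n(t_0)}\log^2n$. By Lemma 5, this changes at most $n^{O(\epsilon)}$ coordinates. Let $(\bar W,\bar b)=(W^y,b^y)$. Lemma 3 applies because it is uniform in $y$.

By Lemmas 5 and 6, all but $o_P(m)$ coordinates satisfy
$$\operatorname{sgn}y_j=\operatorname{sgn}S_j(t_0),\qquad |y_j|\ge\delta e^{L_n(t_0)}/\log n. \tag{14}$$
Define $t_2$ by $\delta e^{L_n(t_2)}=1$, and set $T_n=t_2+(\log\log n)^2$. Then $t_1\le T_n\le T$.

While $\|\bar b\|_\infty\le1$, each nonzero $|\bar b_j|$ grows at exponential rate at least $\lambda/C$. Gronwall's inequality then gives $\|\bar W-W^\circ\|\le C\|\bar b\|_\infty$. Hence
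$$\tfrac d{dt}\log|\bar b_j|=L_n'+O(n^{-1/3}+\lambda\|\bar b\|_\infty).$$
The error has bounded integral, so $|\bar b_j(t)|\asymp|y_j|e^{L_n(t)-L_n(t_0)}$ during this period.

The period therefore lasts at least until $t_2-C\log\log n$. At that time, every unit satisfying (14) has $|\bar b_j|\ge(\log n)^{-C_\lambda}$. By Lemma 2, its bias passes $\log\lambda-C$ in absolute value within a further time $C_\lambda\log\log n$. It stays beyond that level and keeps its sign.

Lemma 2 and $|\dot{\bar b}_j|\le C_\lambda$ also show that $\Gamma$ and $\|\bar b\|_\infty$ are at most $C_\lambda(\log\log n)^2$ up to time $T_n$. Before $t_2-C\log\log n$, we have $\Gamma\le C$. Consequently
$$\int_{t_0}^{T_n}C\Gamma^3\,dt\le2\epsilon\log n. \tag{15}$$

*Step 2: a truncated distance.* Let $\phi$ be smooth, concave and nondecreasing, equal to the identity on $[0,\epsilon_0^2/4]$ and constant on $[\epsilon_0^2/2,\infty)$. For $t\ge t_0$, put
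$$\mathcal D=\sum_j\phi\Big(\|V_j-\bar w_j\|^2+\frac{(\hat b_j-\bar b_j)^2}{\omega^2}\Big).$$
Let $\pi_j$ be $\phi'$ at the $j$-th argument. Lemma 5 gives $\mathcal D(t_0)\le n^{O(\epsilon)}$, and it gives $\beta\le\omega$ at all later times.

Stop if $\mathcal D>n^{\sqrt\epsilon}$. Use Lemma 4 with constant $R$ before $t_1$, and with $R=n^{\sqrt\epsilon}$ afterwards. Then
$$\|V-W\|_F+\|\hat b-b\|/\omega\prec n^{-1/2},\qquad \mathcal H\le C\mathcal D+n^{O(\epsilon)},\qquad \sum_j(1-\pi_j)\le C\mathcal D . \tag{16}$$
The stopping rules of Lemma 4 cannot occur first. Indeed, $\|W\|\le\sqrt\Gamma+\|X\|_F$, and most biases are within 1 of $\bar b_j$, so $M\ge n^{1-o(1)}$. Since $\epsilon$ is small, $O_\prec(n^{-1/2})=o(1)$.

We claim that
$$\mathbb E\Delta\mathcal D\le\eta\Big[\big(C\Gamma^3+2\nu1_{t\ge t_1-\eta}\big)\mathcal D+n^{O(\epsilon)}\Big]. \tag{17}$$
The function $v\mapsto\phi(\|v\|^2)$ has bounded Hessian, so it suffices to bound the second-order and first-order terms of a Taylor expansion.

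*Step 3: second-order terms.* By (10) and (11),
$$\|Y\|_F\le C(\sqrt m\,\|r\|+\|x\|\,\|g\|)+O_\prec(1).$$
Since $\|X^T\tilde h\|+\|X\tilde r\|\prec\|X\|_F\prec1$,
$$\|r\|\le\sqrt{\Gamma m}+\|x\|+O_\prec(1),\qquad \|g\|\le\sqrt\Gamma\,\|r\|+C_\lambda\sqrt m+O_\prec(1).$$
Thus $\mathbb E\|\Delta V\|_F^2\le\eta n^{O(\epsilon)}$, with no loss of a power of $R$.

Also $\mathbb E\|\Delta\hat b\|^2/\omega^2\prec\eta/(n\omega^2)$. Before $t_1$ this is at most $\eta n^{O(\epsilon)}$, because $R$ is constant and $\omega\ge n^{-1/2}$. After $t_1$ it is $o(\eta)$. The second-order terms from $\bar W$, $\bar b$ and $\omega$ are $o(\eta)$.

*Step 4: first-order terms.* We divide these by $2\eta$. On the coordinates with $\pi_j>0$, the drift of $(V-\bar W,(\hat b-\bar b)/\omega)$ has Euclidean norm $\prec1$. This follows from (3), (6), (9) and $\mathcal H\prec1$. By (16), we may therefore pair this drift with $(X_j,e_j)$, at a cost of $o(1)$.

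Lemma 7 bounds the contribution of the gradient differences by $-Q+\nu\sum\pi_je_j^2+C\Gamma^3\mathcal H$. Before $t_1$, the growth of $\omega$ cancels the middle term. After $t_1$, concavity of $\phi$ bounds it by $\nu\mathcal D+o(1)$.

The remaining drift in (9), divided by $\omega$, has norm $\prec n^{-1/2}/\omega$. As in Step 3, this is at most $n^{O(\epsilon)}$, so it contributes at most $\mathcal D+n^{O(\epsilon)}$. The diagonal term in (6) contributes at most $\|W\mu\|_\infty\|X\|_F^2=o(1)$.

It remains to bound $M^{-1}\langle\sum_j\pi_ju_jX_j,F\rangle$. By (4) and (16),
$$\sum_j\pi_ju_jX_j=-\bar W^Tu+O_\prec(1).$$
So this term equals $-v\cdot F/\sqrt M+o(1)$, where $v=\bar W^Tu/\sqrt M$ and $\|v\|^2\le\Gamma$.

By (3), we can write $F=2AW^TDu+W^T\zeta'$ with $|\zeta_j'|\le C_\lambda(G^2)_{jj}$. Since $\|G^2-\bar G^2\|_F\prec1$, we get $\|\zeta'\|/\sqrt M\le n^{O(\epsilon)}$. Next decompose
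$$\frac{W^TDu}{\sqrt M}=v'+v'',\qquad v''=\frac1{\sqrt M}\sum_j\pi_jd_ju_jX_j .$$
Then $\|v'\|^2\le2\Gamma$ by (16), and $v''^TAv''\le Q$ by Cauchy–Schwarz. Both $\|Wv\|^2$ and $\|Wv'\|^2$ are at most $C\Gamma(\Gamma+\|X\|_F^2)$. Therefore
$$\frac{|v\cdot F|}{\sqrt M}\le C\|Wv\|\big(\|Wv'\|+\sqrt Q+n^{O(\epsilon)}\big)\le Q+C\Gamma\|X\|_F^2+n^{O(\epsilon)} .$$
This $Q$ cancels against the $-Q$ from Lemma 7, which proves (17).

*Step 5: conclusion.* By (15) and $\nu(T-t_1)=O(\epsilon)\log n$, the stopped process $\mathcal D$ has expectation at most $n^{O(\epsilon)}$ at time $T_n$. The probability that it has exceeded $n^{\sqrt\epsilon}$ is thus at most $n^{O(\epsilon)-\sqrt\epsilon}$, which tends to zero for small $\epsilon$.

Hence, with probability tending to one, all but $O(n^{\sqrt\epsilon})$ units satisfy $|b_j(T_n)-\bar b_j(T_n)|\le1$. Step 1 and Lemma 6 complete the proof. ∎

**Proof of Corollary 1.** For a unit row, $\Pr_x(h_j>0.1)=\Phi(b_j+\log9)$. Apply Theorem 1 and take $C'=C+\log9$. ∎

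**Proof of Corollary 2.** The moments $m_2,m_3$ are bounded and do not depend on $\lambda$. So, uniformly in $t$, we have $L'\asymp\lambda$, $\sigma_r^2\asymp1$ and $\sigma_g^2\asymp\lambda^2$ for large $\lambda$. This gives the orders of $K_1$ and $K_2$. Substituting them into $p(\tau)$ and applying Corollary 1 gives the three limits. ∎
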